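# EQUILIBRIUM SELECTION BY MOVING PROXIMAL CENTERS IS PSPACE-HARD EVEN IN SMOOTHED SEQUENCE-FORM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A last-iterate solver returns one of the equilibria of a zero-sum game, and that choice is the deployed policy. In a matrix game, payoff noise removes the choice: the equilibrium becomes unique and a linear program predicts the limit. We show that in sequence form the choice survives noise and remains PSPACE-hard to predict. From a quantified Boolean formula we build a game with fair coins and at most two binary moves per player. The moving proximal center, started at the uniform policy, converges to an exact equilibrium. That equilibrium plays a designated action with probability at least $0.99$ if the formula is true and at most $0.01$ if it is false. This holds after every inverse-polynomial perturbation of the payoffs and coin biases. For a padded version of the game it holds with high probability under Gaussian payoff noise of constant variance. The same game works for all center speeds below an explicit constant, and for extragradient, optimistic gradient, and the proximal point method. The proof makes the solver learn the honest prover of an interactive proof. We also show that noise does not repair the rate. In a two-move game with uniform chance, the error-bound modulus stays exponential under constant payoff perturbations, and the worst-case saddle gap is $\Omega(1/t)$ for exponentially long.

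## 1 INTRODUCTION

The moving proximal center regularizes the iterate toward a reference that follows it at speed $\beta$. Anonymous (2027) proves that small constant speeds give linear convergence to an exact Nash equilibrium of a sequence-form game. That work leaves two matters unexplained. Its theorem does not say which equilibrium is reached, although both of its poker benchmarks have many. Its rate also depends on an error-bound modulus of unknown size, and on Leduc it observes power-law decay.

Both matters are benign in smoothed matrix games. Under Gaussian payoff noise the equilibrium is almost surely unique, and the modulus is polynomial with high probability (Anagnostides & Sandholm, 2024). Any hardness of selection in matrix games is therefore an artifact of exact ties.

A game tree needs no ties to have many equilibria. At an information set that the opponent avoids, every response that keeps the opponent away is optimal. The solver fixes that response during its transient, and the response is what a deviating opponent meets. We ask whether it can be predicted, at least after smoothing.

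It cannot, unless $\mathrm{PSPACE}=\mathrm{BPP}$. The difficulty in proving this is that the dynamics must run an exponentially long computation while never moving appreciably away from any equilibrium. Every coefficient is also known only to inverse-polynomial relative accuracy. We use the error tolerance of interactive proofs. Oscillators supply the verifier's coins, one player stores the prover's messages, and the other player challenges inconsistent messages. Low regret makes the stored messages pass the checks, and soundness then forces the first message to be the truth.

Our contributions:

- We prove that selection is PSPACE-hard on a whole inverse-polynomial neighborhood of a game, with a gap of $0.99$ against $0.01$ (Theorem 6.2). It stays hard under constant Gaussian noise (Corollary 6.3).
- We show that the moving center and three classical methods follow the same projected flow along an equilibrium set (Proposition 4.2). We then give a noise-tolerant flow of this kind that evaluates quantified formulas (Proposition 5.2).
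- We prove that the smoothed polynomial modulus of matrix games fails in sequence form, even without rare chance events (Theorem 7.1).

## 2 RELATED WORK

Linear rates in polyhedral games depend on a condition measure (Gilpin et al., 2012; Wei et al., 2021). Leal (2026) studies selection experimentally and conjectures that entropic moving-reference methods return the information projection of their start onto the Nash set. Our results concern the Euclidean geometry.

Closest in spirit is the PSPACE-completeness of predicting Lemke–Howson (Goldberg et al., 2013) and the simplex method (Adler et al., 2014; Fearnley & Savani, 2015). Chatziafratis et al. (2019) prove PSPACE-hardness for the trajectory of online gradient descent. These are statements about exactly specified instances. Hardness under smoothing is known for finding an equilibrium of a general-sum game (Chen et al., 2009; Boodaghians et al., 2020), and Christ & Yannakakis (2023) give perturbation-robust lower bounds on the running time of policy iteration. Here finding an equilibrium is easy and the solver converges, yet its output is PSPACE-hard to predict after smoothing.

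We borrow several tools. The arithmetization is that of Shamir (1992) and Shen (1992). Lemma 4.1 combines consecutive projection inequalities, as Malitsky (2020) does for the golden ratio algorithm. Proposition 4.2 is a finite-time relative of two-scale penalty dynamics (Attouch & Czarnecki, 2010). The tracking bound is a continuous-time form of dynamic regret (Zinkevich, 2003). Averaging out noise by duplication also appears in Boodaghians et al. (2020).

## 3 PRELIMINARIES

**Games.** A two-player zero-sum game with perfect recall has treeplexes $X,Y$ and a chance-weighted payoff matrix $A$. Player 1 maximizes $x^\top Ay$. On $Z=X\times Y$ we use the skew operator $F(z)=(-Ay,A^\top x)$, with $L=\|A\|_2$, and the residual
$$\operatorname{res}(z)=\operatorname{dist}\big(0,F(z)+N_Z(z)\big).$$
The equilibrium set $Z^\star$ is where the residual vanishes. The *modulus* $\gamma$ is the least constant with $\operatorname{dist}(z,Z^\star)\le\gamma\operatorname{res}(z)$ on $Z$. The saddle gap satisfies
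$$\mathrm{NashConv}(z)=\max_{p\in Z}\langle F(z),z-p\rangle\le\operatorname{diam}(Z)\operatorname{res}(z).$$
A *$\sigma$-perturbation* of a game changes each leaf payoff and each probability at a chance node by at most $\sigma$.

**Methods.** Fix positive rationals $\eta,\tau,L_0$ with
$$\eta L_0\le\tfrac14,\qquad \rho:=\frac{\sqrt{1+\eta^2L_0^2}}{1+\eta\tau}<1.$$
The moving center starts from $\mu_0=z_0$ and iterates
$$z_{t+1}=\Pi_Z\!\left[\frac{z_t+\eta\tau\mu_t-\eta F(z_t)}{1+\eta\tau}\right],\qquad \mu_{t+1}=(1-\beta)\mu_t+\beta z_{t+1}.\tag{1}$$
Extragradient, optimistic gradient, and the proximal point method start from $w_1=z_0$ and iterate
$$z_t=\Pi_Z[w_t-\eta F(\tilde z_t)],\qquad w_{t+1}=\Pi_Z[w_t-\eta F(z_t)],\tag{2}$$
with $\tilde z_t=w_t$, $z_{t-1}$, and $z_t$ respectively. An *admissible method* is one of these three, or Equation (1) with any speed $0<\beta\le(1-\rho)/10$.

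**Flows.** For a skew affine operator $F_1$ and a polytope $Z_0$, the inclusion
$$\dot\zeta\in-F_1(\zeta)-N_{Z_0}(\zeta)\tag{3}$$
has a unique Lipschitz solution from each start in $Z_0$. It satisfies $\|\dot\zeta\|\le\|F_1(\zeta)\|$ almost everywhere (Brézis, 1973, Theorem 3.1).

## 4 MOTION ALONG AN EQUILIBRIUM SET

This section reduces all admissible methods to Equation (3), with constants that do not depend on the speed $\beta$. Proofs are in Appendix A.

**Lemma 4.1 (Dissipation).** *There is $C=C(\eta,\tau,L_0)$ with the following property. Every admissible run on a game with $L\le L_0$ has an effective step $h\in(0,\eta]$ and, for $t\ge1$, points $w_t\in Z$ and numbers $R_t\ge0$, $\varphi_t\in[0,ChR_t^2]$ such that, with $\Phi_t(p)=\|w_t-p\|^2+\varphi_t$:*

(a) *For every $p\in Z$,*
$$\Phi_{t+1}(p)\le\Phi_t(p)-2h\langle F(p),z_t-p\rangle-hR_t^2/C.$$

(b) *We have $\|z_t-w_t\|\le R_t$, $\operatorname{res}(z_t)\le R_t$, and $R_1+\|w_1-z_0\|\le C\operatorname{res}(z_0)$.*

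(c) *Let $d(\cdot)$ be the difference of the two coordinates of a binary information set after which its owner never moves. Then*
$$|d(w_t)|\le|d(z_0)|+h\sum_{i<t}|d(F(z_i))|.$$
*If the information set is also a first move of its owner, then for $1\le t'\le t$,*
$$|d(w_t)-d(w_{t'})|\le R_{t'}+h\sum_{t'\le i<t}|d(F(z_i))|.$$

(d) *The sequences $z_t$ and $w_t$ converge to the same point of $Z^\star$.*

Now let $F=F_0+\varepsilon F_1$ be a sum of two game operators on $Z$, with $0<\varepsilon\le1$ and $L\le L_0$. Let $Z_0$ be the equilibrium set of $F_0$. Let $G\ge2$ bound $C$, $\eta$, $L_0$, $\max_Z\|z\|$, $\|F_1\|$, and the modulus of $F_0$. We write $\lesssim$ for inequality up to a factor $G^{O(1)}$.

**Proposition 4.2 (Slow flow).** *Split the times $t\ge1$ into blocks of length $\lceil\varepsilon^{-1/2}/h\rceil$. Each block contains a* quiet *time, at which $R_t\lesssim\varepsilon^{1/4}$. Let $t_1$ be a quiet time in the first block. Then $\operatorname{dist}(w_t,Z_0)\lesssim\varepsilon^{1/4}$ for all $t\ge t_1$. If $\zeta$ solves Equation (3) with $\|\zeta(0)-w_{t_1}\|\lesssim\varepsilon^{1/4}$, then*
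$$\Phi_t(\zeta(s_t))\lesssim\varepsilon^{1/4}\qquad\text{whenever } s_t:=\varepsilon h(t-t_1)\in[0,5].$$

The strong game $F_0$ thus sets the domain, and the weak game $F_1$ moves the iterate inside it.

## 5 THE PROVER NETWORK

We next construct the flow that the solver will follow. Proofs are in Appendix B.

A *network* has variables $v_i\in[0,1]$, each with an owner and a mass $m_i>0$. Its payoff $U$ is a sum of terms $c\,v_i$ and $c\,v_iv_j$, where the two variables of a term have different owners. The force on $v_i$ is $f_i=\partial_iU$ for player 1 and $f_i=-\partial_iU$ for player 2. The flow of the network is
$$m_i\dot v_i\in f_i(v)-N_{[0,1]}(v_i),\qquad v_i(0)=\tfrac12.\tag{4}$$
A *$\varsigma$-perturbation* of a network multiplies each mass by a factor in $[1-\varsigma,1+\varsigma]$. It also adds to each term a multilinear function of the same variables, bounded in absolute value by $\varsigma|c|$.

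We use the arithmetization of Shamir and Shen in a form where each check reads at most four coins.

**Lemma 5.1 (Local arithmetization).** *From a quantified Boolean formula $\Psi$ one can compute in polynomial time an integer $n\ge2$ and sets $S_k\subseteq\{1,\dots,k-1\}$ for $1\le k\le n$, with $|S_k|\le4$ and with $k-1\in S_k$ when $k\ge2$. For every prime field $\mathbb F$ of order at least $5$, there are functions $P_k:\mathbb F^k\to\mathbb F$ and polynomial-time maps $\Gamma_k$ such that:*

1. *$P_0\in\{0,1\}$ is the truth value of $\Psi$, and $P_n\equiv1$;*
2. *for every $r_{<k}$, the function $\psi=P_k(r_{<k},\cdot)$ is a polynomial of degree at most $3$;*
3. *$P_{k-1}(r_{<k})=\Gamma_k(\psi,r_{S_k})$.*

**Variables.** Let $q_0$ be a sufficiently large constant. Take a prime $q\in[q_0n,2q_0n]$, identify $\mathbb F$ with $\{0,\dots,q-1\}$, and put $Q=q^{10}$ and $K=Q^{18}$. The network has one *output* $o$, owned by player 1, of mass $K$. All other variables come in $K$ identical copies that share the output. One copy consists of the following, where $1\le k<n$.

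| Variables | Owner | Mass |
|---|---|---|
| cells $\xi_k(a,a')$, for $a,a'\in\mathbb F$ | 1 | $Q^{2-4k}$ |
| oscillators $u_k$ and $u'_k$ | 1 and 2 | $Q^{12}$ |
| comparators $g_{k,a}$, for $1\le a<q$ | 1 | $Q^{-4n-8}$ |
| auditors $y_j$ | 2 | $Q^{-4n-20}$ |
| brake $b$ | 1 | $Q^{-4n-8}$ |
| timer $\chi$ | 2 | $K$ |

The cell $\xi_k(a,a')$ represents the claim that the $k$-th polynomial takes the value $a'$ at $a$. We extend the notation by
$$g_{k,0}=0,\quad g_{k,q}=1,\quad \xi_n(a,a')=\mathbf 1[a'=1],\quad \xi_0(\cdot,1)=o,\quad \xi_0(\cdot,0)=1-o,$$
and $\xi_0(\cdot,a')=0$ for other $a'$.

**Payoff.** There is one auditor $j=(k,\psi,e)$ for each level $1\le k\le n$, each polynomial $\psi$ of degree at most $3$, and each $e\in\mathbb F^{S_k}$. A copy therefore has at most $nq^8\le Q/q$ auditors. Auditor $j$ tests the affine function
$$\ell_j=\frac1q\sum_a\xi_k(a,\psi(a))-\xi_{k-1}\big(e_{k-1},\Gamma_k(\psi,e)\big)-\frac3q-\sum_{i\in S_k}\big(1-g_{i,e_i+1}+g_{i,e_i}\big).\tag{5}$$
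The last sum switches the test off unless the coins equal $e$.

Let $J_1$ be the set of auditors of level $1$. Let $\theta_a$ be a rational within $Q^{-5}$ of $\theta_a^\circ=\frac38+\frac18\cos(\pi a/q)$. Each copy contributes to $U$ the expansion into monomials of
$$\begin{aligned}
&-q\sum_jy_j\ell_j+Q^6\sum_{k,a}g_{k,a}(u'_k-\theta_a)+\sum_kQ^{12+4k}\big(u_k-\tfrac12\big)\big(u'_k-\tfrac38\big)\\
&\qquad+Q^{15}\,b\sum_{j\in J_1}y_j+Q^{17}\,b\big(\chi-\tfrac34\big)-\tfrac K8\chi,
\end{aligned}\tag{6}$$
with constants dropped. The second line eventually silences the auditors that touch the output.

**Proposition 5.2 (The flow learns the prover).** *In every $Q^{-20}$-perturbation of this network, $|o(s)-P_0|\le1/200$ for $s\in[1,5]$, and all timers equal $1$ for $s\in[4.5,5]$.*

The cell masses carry the argument. Coin $k$ cycles about $Q^{4k}$ times, and the correct table at level $k$ changes about $qQ^{4k-4}$ times. Mass $Q^{2-4k}$ is small enough for the table to follow those changes. It is too large for the table to react to coin $k$. Each message is therefore committed before its coin is revealed, which is what soundness requires. No exact relation among the frequencies is used.

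## 6 ROBUST HARDNESS

To realize the network as a game, we must create tiny masses without writing tiny payoffs. We place each light variable behind an earlier move of its owner, and let the strong game pin the probability of that move. Proofs are in Appendix C.

**Information sets.** Put $\delta_i=\sqrt{m_i/K}$. Each variable has a binary information set at which its owner plays action $1$ with probability $v_i$. If $\delta_i<1$, that information set follows a *gate* of the same owner, which is entered with probability $\pi_i$. The other player then also has a binary *monitor*, with actions $\pm1$ and mean $\lambda_i$. The output and the timers have $\delta_i=1$ and no gate. A player observes only which information set is being played.

**Branches.** Chance selects one of the following branches, each of which has a weight. Let $E$ be their number rounded up to a power of two, and put $W_0=\min\{1,L_0\}/(8E)$.

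- For each gate there is a branch of weight $W_0$. The owner plays the gate. Staying out pays $0$, and entering lets the monitor choose the payoff $\pm1$.
- For each gate there is a branch of weight $W_0\delta_i$. Only the monitor moves, and the payoff is $\mp1$.
- For each term $c\prod v_i$ of $U$ there is a branch of weight $2\varepsilon|c|/(K\prod\delta_i)$. The gates of its variables are played first, then player 2's variable, then player 1's. Play ends with payoff $0$ as soon as someone stays out or plays $0$. Otherwise the payoff is $\operatorname{sign}c$.

We take $\varepsilon$ small enough that all weights are at most $W_0$. Fair coins select a branch uniformly among $E$ slots. For a branch of weight $W$, a further run of heads lowers its probability to some $2^{-k}\in[W,2W)$, and its payoffs are multiplied by $2^kW\in(\frac12,1]$. A tail or an unused slot ends the game with payoff $0$.

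Let $N$ be the number of nodes, which is polynomial in $|\Psi|$ and $\log(1/\varepsilon)$. Put $\sigma=Q^{-21}/N$. In a perturbed game, let $\varepsilon F_1$ be the operator of the term branches and $F_0$ that of the rest.

**Lemma 6.1 (Realization).** *There is a computable $G=2^{\mathrm{poly}(|\Psi|)}\ge K$, independent of $\varepsilon$, such that every $\sigma$-perturbation has $L\le L_0$ and meets the hypotheses of Proposition 4.2. The set $Z_0$ fixes all gates and monitors, with $\pi_i=\pi_i^\star=\delta_i(1+O(N\sigma))$, and leaves $v$ free. On $Z_0$, Equation (3) is the flow equation of a $Q^{-20}$-perturbation of the network.*

**Theorem 6.2 (Robust PSPACE-hardness of selection).** *From a quantified Boolean formula $\Psi$ one can compute in polynomial time a zero-sum game, a first-move information set $I$ of player 1, and a number $\sigma\ge1/\mathrm{poly}(|\Psi|)$, with the following properties.*

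1. *All chance nodes are fair coins, all payoffs lie in $[-1,1]$, and each player makes at most two binary moves in any play.*
2. *On every $\sigma$-perturbation, every admissible method started at the uniform policy converges to an exact Nash equilibrium of the perturbed game.*
3. *That equilibrium plays action $1$ at $I$ with probability at least $0.99$ if $\Psi$ is true, and at most $0.01$ if $\Psi$ is false.*

**Corollary 6.3 (Smoothed hardness).** *Fix an admissible method and a variance in $(0,1]$, and add independent centered Gaussian noise of that variance to all leaf payoffs. Suppose a randomized polynomial-time algorithm estimates the limiting probability of a given action within $0.4$. Suppose also that for every base game, the probability that $L\le L_0$ and the algorithm fails is at most $1/3$. Then $\mathrm{PSPACE}=\mathrm{BPP}$.*

Nearby problems are easy. At $\beta=0$, Equation (1) is a $\rho$-contraction, so its limit can be approximated in polynomial time. The equilibrium nearest to the start solves a convex quadratic program. For almost all zero-sum payoffs there are finitely many equilibrium outcome distributions (Litan & Marhuenda, 2012), and hence only one, since $Z^\star$ is connected. A linear program then predicts all on-path play. Smoothed hardness can therefore occur only off the equilibrium path, which is where $I$ lies.

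## 7 RATE DEGRADATION UNDER NOISE

The games above contain long runs of coins. Slow convergence survives smoothing even without them, because equilibrium play can itself create exponentially small reach probabilities. The proof is in Appendix D.

**Theorem 7.1 (Robust exponential modulus).** *For every $n\ge2$ there is a game with one uniform chance move among $2n$ outcomes, followed by at most one binary move per player, with payoffs in $[-1,1]$. After any change of its leaf payoffs by at most $1/100$:*

1. *the modulus satisfies $\gamma\ge1.9^n$;*
2. *for each admissible method there is $c>0$, depending only on the method, such that for $n\ge1/c$ and every $t$ with $n\le t\le c\,1.9^n$, some start $z_0$ has $\mathrm{NashConv}(z_t)\ge c/t$.*

The window of speeds certified by Anonymous (2027) has width $O(\gamma^{-2})$, so it is exponentially narrow throughout this neighborhood. The theorem gives a mechanism for long power-law phases. It makes no claim about the exponent fitted on Leduc.

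## 8 CONCLUSION

Smoothing makes equilibrium selection trivial in matrix games and leaves it PSPACE-hard in sequence form. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no efficiently computable selection rule describes the limit of the moving center, even approximately and on noisy games. The result is specific to the Euclidean sequence-form geometry, and we prove no matching upper bound. Whether the hardness persists without rare chance events remains open.

## REFERENCES

I. Adler, C. Papadimitriou, and A. Rubinstein. On simplex pivoting rules and complexity theory. *IPCO*, 2014.

I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. *NeurIPS*, 2024.

Anonymous. A rate spectrum for moving proximal centers in sequence-form games. Submitted to *ICLR*, 2027.

H. Attouch and M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. *Journal of Differential Equations*, 2010.

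S. Boodaghians, J. Brakensiek, S. Hopkins, and A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. *FOCS*, 2020.

H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

V. Chatziafratis, T. Roughgarden, and J. Wang. On the computational power of online gradient descent. *COLT*, 2019.

X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.

M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. *STOC*, 2023.

J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.

A. Gilpin, J. Peña, and T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Mathematical Programming*, 2012.

P. Goldberg, C. Papadimitriou, and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Transactions on Economics and Computation*, 2013.

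L. Leal. Which Nash equilibrium? Solver-dependent selection on zero-sum Nash polytopes. arXiv:2606.28308, 2026.

C. Litan and F. Marhuenda. Determinacy of equilibrium outcome distributions for zero sum and common utility games. *Economics Letters*, 2012.

Y. Malitsky. Golden ratio algorithms for variational inequalities. *Mathematical Programming*, 2020.

A. Shamir. IP = PSPACE. *Journal of the ACM*, 1992.

A. Shen. IP = PSPACE: Simplified proof. *Journal of the ACM*, 1992.

C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*, 2021.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A PROOFS FOR SECTION 4

### Proof of Lemma 4.1 (dissipation)

*Parts (a) and (b) for the moving center.* Put $\alpha=1/(1+\eta\tau)$ and let $\omega\in(0,1]$ solve $\omega=\beta+(1-\beta)\alpha\omega$. Set $h=\alpha\eta\omega$ and $w_t=\alpha\omega z_t+(1-\alpha\omega)\mu_t$. For a convex function $g$, write $g[t]=\alpha\omega\,g(z_t)+(1-\alpha\omega)g(\mu_t)$. Convexity along the center update gives
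$$g[t+1]\le g[t]+\omega\big(g(z_{t+1})-\alpha g(z_t)-(1-\alpha)g(\mu_t)\big).\tag{7}$$

Let $\Delta_t=\|z_t-z_{t-1}\|$ and $E_t=(1-\alpha)\|z_t-\mu_{t-1}\|$. Skewness gives $\|\alpha(I-\eta F)\|\le\rho$. The optimality condition for $z_t$ says that
$$-\alpha(I-\eta F)(z_t-z_{t-1})-(1-\alpha)(z_t-\mu_{t-1})\in\alpha\eta F(z_t)+N_Z(z_t).$$
Together with nonexpansiveness of $\Pi_Z$, this yields
$$\alpha\eta\operatorname{res}(z_t)\le\Delta_t+E_t,\qquad \Delta_{t+1}\le\rho\Delta_t+\beta E_t.\tag{8}$$

The point $z_{t+1}$ minimizes $\alpha\|z-z_t\|^2+(1-\alpha)\|z-\mu_t\|^2+2\alpha\eta\langle F(z_t),z\rangle$ over $Z$. By strong convexity, the bracket in Equation (7) for $g=\|\cdot-p\|^2$ is at most
$$-E_{t+1}^2+2\alpha\eta\langle F(z_t),p-z_{t+1}\rangle\le-E_{t+1}^2-2\alpha\eta\langle F(p),z_t-p\rangle+2\alpha\eta\operatorname{res}(z_t)\Delta_{t+1}.$$
Here we used skewness and $\langle F(z_t),z_t-z_{t+1}\rangle\le\operatorname{res}(z_t)\Delta_{t+1}$. By Equation (8), the last term is at most $18\Delta_t^2+(\frac14+2\beta)E_t^2$. Also $\Delta_{t+1}^2\le\rho\Delta_t^2+\beta^2E_t^2/(1-\rho)$.

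Put $H_t=\frac{19}{1-\rho}\Delta_t^2+E_t^2$ and $\Phi_t(p)=g[t]+\omega H_t$. Then
$$\Phi_{t+1}(p)-\Phi_t(p)\le-2h\langle F(p),z_t-p\rangle-\omega\Delta_t^2-\omega\Big(\frac34-2\beta-\frac{19\beta^2}{(1-\rho)^2}\Big)E_t^2.$$
The last parenthesis exceeds $1/3$ for admissible speeds. Finally,
$$g[t]=\|w_t-p\|^2+\alpha\omega(1-\alpha\omega)\|z_t-\mu_t\|^2,\qquad \|z_t-\mu_t\|\le\frac{E_t}{1-\alpha},$$
and $\|z_1-z_0\|\le\alpha\eta\operatorname{res}(z_0)$. Parts (a) and (b) follow with $R_t=C_1\sqrt{H_t}$ for a large $C_1(\eta,\tau,L_0)$. We also choose $C_1$ so that $R_t\ge\sqrt2\|z_t-\mu_t\|$.

*Parts (a) and (b) for Equation (2).* Put $h=\eta$, $a_t=\|z_t-w_t\|^2$, $b_t=\|z_t-\tilde z_t\|^2$, and $b_0=0$. The two projection inequalities and Young's inequality give
$$\|w_{t+1}-p\|^2\le\|w_t-p\|^2-2h\langle F(p),z_t-p\rangle-a_t+b_t/16.$$
All three methods satisfy $b_t\le2a_t+b_{t-1}/8$. For optimistic gradient this follows from $\|w_t-z_{t-1}\|^2\le b_{t-1}/16$. With $\varphi_t=b_{t-1}/8$ we obtain
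$$\varphi_{t+1}-\varphi_t-a_t+b_t/16\le-(a_t+b_{t-1})/10.$$
Moreover $\operatorname{res}(z_t)\le\sqrt{a_t}/\eta+L\sqrt{b_t}$ and $\sqrt{a_1}\le\eta\operatorname{res}(z_0)$. Take $R_t=C_1\sqrt{a_t+b_{t-1}}$.

*Part (c).* Exchanging the two coordinates is an isometry that preserves $Z$. Applying nonexpansiveness to a vector $v$ and its image gives $|d(\Pi_Zv)|\le|d(v)|$. At a first move, $\Pi_Z$ clips $d$ to $[-1,1]$. Thus $g=|d(\cdot)-c|$ does not increase under projection, for $c=0$ in general and for every $c\in[-1,1]$ at a first move.

For Equation (2), summing the steps proves both claims. For the moving center, Equation (7) gives $g[t+1]\le g[t]+h|d(F(z_t))|$. It remains to use $g[0]=g(z_0)$ and $g(w_t)\le g[t]\le g(w_t)+R_t$.

*Part (d).* For $p\in Z^\star$ we have $\langle F(p),z_t-p\rangle\ge0$. Hence $\Phi_t(p)$ is nonincreasing and $R_t\to0$. By (b), any cluster point $p$ of $z_t$ is an equilibrium, and $\Phi_t(p)\to0$ along a subsequence. Monotonicity gives convergence of the whole sequence. ∎

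### Proof of Proposition 4.2 (slow flow)

Summing Lemma 4.1(a) at an equilibrium of $F$ gives $h\sum_tR_t^2\lesssim1$. So the least $R_t$ in each block is $\lesssim\varepsilon^{1/4}$.

At a quiet time, the residual of $z_t$ for $F_0$ is at most $R_t+\varepsilon G^2$. Hence some $p\in Z_0$ has $\Phi_t(p)\lesssim\varepsilon^{1/2}$. For every $p\in Z_0$ we have $\langle F_0(p),z_t-p\rangle\ge0$, so
$$\Phi_{t+1}(p)\le\Phi_t(p)-2\varepsilon h\langle F_1(p),z_t-p\rangle.\tag{9}$$
Over two blocks this increases $\Phi_t(p)$ by $\lesssim\varepsilon^{1/2}$. This proves the distance bound for all $t\ge t_1$.

Now apply Equation (9) at $p=\zeta(s_{t+1})$, and use
$$\Phi_t(\zeta(s_{t+1}))-\Phi_t(\zeta(s_t))=-2\int_{s_t}^{s_{t+1}}\langle\dot\zeta,w_t-\zeta\rangle\,ds.$$
Replacing $z_t$ by $w_t$, and $\zeta(s_{t+1})$ by $\zeta(s)$, costs $\lesssim\varepsilon h(R_t+\varepsilon h)$. What remains of the increment of $\Phi_t(\zeta(s_t))$ is
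$$2\int_{s_t}^{s_{t+1}}\langle-\dot\zeta-F_1(\zeta),w_t-\zeta\rangle\,ds\lesssim\varepsilon h\operatorname{dist}(w_t,Z_0),$$
because $-\dot\zeta-F_1(\zeta)$ is a normal vector to $Z_0$ of length $\lesssim1$. Sum over at most $5/(\varepsilon h)$ steps. Cauchy–Schwarz gives $\varepsilon h\sum R_t\lesssim\varepsilon^{1/2}$, so the total is $\lesssim\varepsilon^{1/4}$. ∎

## B PROOFS FOR SECTION 5

### Proof of Lemma 5.1 (local arithmetization)

Put $\Psi$ in prenex form with a 3-CNF matrix. Replace each occurrence of a variable by a fresh innermost existential variable, and tie the copies to the original by a cycle of implications. Every variable now occurs at most three times.

Write $X_1,\dots,X_p$ for the variables and $\mathsf Q_i$ for their quantifiers. Define operators on polynomials by
$$\begin{aligned}
\forall_iP&=P|_{X_i=0}\,P|_{X_i=1},\\
\exists_iP&=1-(1-P|_{X_i=0})(1-P|_{X_i=1}),\\
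\mathsf L_iP&=(1-X_i)P|_{X_i=0}+X_iP|_{X_i=1}.
\end{aligned}$$
Let $\mathsf C_j$ multiply by the multilinear polynomial of clause $j$. Let $O_1,\dots,O_n$ be the string
$$\mathsf Q_1\mathsf L_1\;\mathsf Q_2\mathsf L_1\mathsf L_2\;\cdots\;\mathsf Q_p\mathsf L_1\cdots\mathsf L_p\;\mathsf C_1\mathsf C_2\cdots,$$
and put $T_k=O_{k+1}\cdots O_n1$. Each $T_k$ has degree at most $3$ in each variable, since quantifiers are applied only to multilinear polynomials. Linearization preserves Boolean values, so $T_0$ is the truth value.

When $O_k$ quantifies or linearizes $X_i$, assign $r_k$ to $X_i$, overwriting any earlier value. When $O_k$ is a clause, ignore $r_k$. Let $P_k(r_{\le k})$ be the value of $T_k$ at the current assignment. The identity $T_{k-1}=O_kT_k$ expresses $P_{k-1}$ through $\psi(0)$, $\psi(1)$, and at most three earlier coins at fixed positions. For $k\ge2$, add $k-1$ to these positions to obtain $S_k$. ∎

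### A scalar estimate

Let $m\dot v\in f-N_{[0,1]}(v)$. Almost everywhere $|\dot v|\le|f|/m$, and every constant $\bar v\in[0,1]$ satisfies
$$\frac{d}{ds}\,\frac m2(v-\bar v)^2\le f\cdot(v-\bar v).\tag{10}$$
If $f=f_0+f_1$ with $f_0$ a $\Lambda$-Lipschitz function of time, then for $T\le5$,
$$\int_0^T\big([f_0]_+-vf_0\big)\le\int_0^T|f_1|+O\big(\sqrt{m\Lambda}+m\big).\tag{11}$$
To see this, cut time into intervals of length $\sqrt{m/\Lambda}$. On each, let $\bar v$ indicate whether $f_0>0$ at the left endpoint. Then $[f_0]_+-\bar vf_0\le\sqrt{m\Lambda}$ on the interval, and Equation (10) gives $\int f\cdot(\bar v-v)\le m/2$. Summing proves Equation (11).

### Proof of Proposition 5.2 (the flow learns the prover)

Put $\varsigma=Q^{-20}$. The perturbation changes each force by at most $2\varsigma\sum|c|$, summed over the terms containing the variable. This is $O(Q^{-5})$ for an auditor, $O(\varsigma Q)$ for a cell, and $O(\varsigma QK)$ for the output. All implied constants are absolute, and time ranges over $[0,5]$.

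*Step 1: timer and brake.* Each timer rises at speed $\frac18+O(1/Q)$ until it reaches $1$, which happens before time $4.5$. On $[0,1]$ it is below $0.63$, so the force on its brake is at most $-Q^{16}$. The brake falls to $0$ and stays there on this interval, and $Q^{15}\int_0^1b\le Q^{-5}$.

*Step 2: coins.* Up to a constant, the perturbed oscillator terms sum to
$$Q^{12+4k}(1+O(\varsigma))(u_k-u_k^\star)(u'_k-u_k'^\star),$$
with center within $O(\varsigma)$ of $(\frac12,\frac38)$. After scaling the two coordinates by the square roots of their masses, this generates an exact rotation with frequency $\nu_k=Q^{4k}(1+O(\varsigma))$. The comparators add a velocity $O(qQ^{-6})$ in the original coordinates. By variation of constants, the oscillator stays interior and
$$u'_k(s)=\bar u_k(s)+O(Q^{-5}),\qquad \bar u_k(s)=\tfrac38+\tfrac18\cos\nu_ks.$$

For almost every $s$, define the coin $r_k(s)=\lfloor\frac q\pi\arccos(\cos\nu_ks)\rfloor\in\mathbb F$. On each half-period it takes every value for the same length of time. The vector $r_{<k}$ changes $O(qQ^{4k-4})$ times. Different copies may have different coins.

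*Step 3: comparators.* Put $\bar g_{k,a}=\mathbf 1[r_k<a]=\mathbf 1[\bar u_k>\theta_a^\circ]$. The force on $g_{k,a}$ is $Q^6(\bar u_k-\theta_a^\circ)+O(Q)$, and its first part is $Q^{4n+6}$-Lipschitz. Equation (11) gives
$$\int|\bar u_k-\theta_a^\circ|\,|g_{k,a}-\bar g_{k,a}|=O(Q^{-5}).$$
The set where $|\bar u_k-\theta_a^\circ|<Q^{-3}$ has measure $O(Q^{-3/2})$. Hence
$$\int|g_{k,a}-\bar g_{k,a}|=O(Q^{-3/2}).\tag{12}$$

*Step 4: auditors.* The force on $y_j$ is at most $q\ell_j+O(Q^{-5})$. Equation (10) with $\bar v=0$ gives, on every time interval,
$$q\int y_j\ell_j\ge-O(Q^{-5}).\tag{13}$$
Every variable in $\ell_j$ has speed $O(Q^{4n+14})$, so $q\ell_j$ is $Q^{4n+16}$-Lipschitz. Equation (11) and Step 1 give
$$q\int_0^1y_j\ell_j\ge q\int_0^1[\ell_j]_+-O(Q^{-2}).\tag{14}$$

*Step 5: the honest prover passes.* Define $\bar o=P_0$ and $\bar\xi_k(a,a')=\mathbf 1[a'=P_k(r_{<k},a)]$. We claim that $\ell_j(\bar o,\bar\xi,\bar g)\le0$ for every $j=(k,\psi,e)$.

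- If $e\ne r_{S_k}$, the last sum in Equation (5) is at least $1$.
- If $\psi\ne P_k(r_{<k},\cdot)$, the two polynomials agree at no more than three points, so the first term is at most $3/q$.
- Otherwise Lemma 5.1 shows that the subtracted entry of $\bar\xi_{k-1}$ equals $1$.

*Step 6: regret.* Write $\operatorname{avg}$ for the average over the $K$ copies. With the perturbed masses, put
$$V=\tfrac12(o-\bar o)^2+\operatorname{avg}\sum_{\text{cells}}\tfrac m2(\xi-\bar\xi)^2.$$
The cell part is always $O(q^2Q^{-2})$. A change of $r_{<k}$ alters at most $2q$ entries of $\bar\xi_k$. So the jumps of $V$ total at most
$$\sum_kO\big(qQ^{4k-4}\cdot q\cdot Q^{2-4k}\big)=O(nq^2Q^{-2}).$$
Between jumps, Equation (10) and the affinity of $\ell_j$ give
$$\dot V\le-q\operatorname{avg}\sum_jy_j\big(\ell_j(o,\xi,g)-\ell_j(\bar o,\bar\xi,g)\big)+O(\varsigma Q\,nq^2).$$
Each $\ell_j$ contains at most eight comparators. Step 5 and Equation (12) therefore give $q\int\sum_j[\ell_j(\bar o,\bar\xi,g)]_+=O(Q^{-1/2})=O(q^{-5})$. For $s_1\le s_2$ we conclude that
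$$V(s_2)-V(s_1)\le-q\operatorname{avg}\int_{s_1}^{s_2}\sum_jy_j\ell_j+O(q^{-5}).\tag{15}$$
Together with Equation (13), this yields
$$V(s_2)\le V(s_1)+O(q^{-5}).\tag{16}$$
Since $V(0)\le\frac14$, Equations (14) and (15) show that some copy satisfies
$$\int_0^1\sum_j[\ell_j]_+\le\frac1q.\tag{17}$$

*Step 7: soundness.* In that copy define
$$A_k=\int_0^1\frac1q\sum_a\xi_k\big(a,P_k(r_{<k},a)\big)\,ds,\qquad B_k=\int_0^1\xi_k\big(r_k,P_k(r_{\le k})\big)\,ds.$$
Then $A_n=1$ and $B_0=1-\int_0^1|o-\bar o|$. At each time, consider the level-$k$ auditor with the true polynomial and the true coins. Equations (5), (12), and (17) give
$$A_k-B_{k-1}\le 4/q+O(1/Q).$$

Next let $1\le k<n$, and cut $[0,1]$ into half-periods of coin $k$. The final incomplete piece and the pieces on which $r_{<k}$ changes have total length $O(qQ^{-4})$. On every other piece, the $q$ true cells are fixed, and each is selected for the same length of time. A cell has speed $O(Q\cdot Q^{4k-2})$, so it moves by $O(1/Q)$ within a piece. Hence $|A_k-B_k|=O(1/Q)$.

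Summing over the levels gives $\int_0^1|o-\bar o|\le5n/q$. So $|o(s_1)-\bar o|\le5n/q$ at some time $s_1\le1$. By Equation (16), for all $s\in[1,5]$,
$$(o(s)-\bar o)^2\le(5n/q)^2+O(q^{-5})\le(6n/q)^2\le200^{-2}.\qquad∎$$

## C PROOFS FOR SECTION 6

### Proof of Lemma 6.1 (realization)

The perturbation multiplies the probability of each branch by $1+O(N\sigma)$. So at each leaf of a branch of weight $W$, the product of chance probability and payoff is $W(u+O(N\sigma))$, where $u$ is the listed payoff. Bounding $\|A\|_2$ by the sum of the absolute values of its entries gives $L\le4EW_0+\sigma\le L_0$, when $q_0$ is large.

Before perturbation, the two branches of gate $i$ pay $W_0\lambda_i(\pi_i-\delta_i)$. In the first branch the monitor moves only after entry, so its noise is multiplied by $\pi_i$. The second branch has weight $W_0\delta_i$. Up to a constant, the perturbed payoff is therefore
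$$W_0\big[(1+e_1)\pi_i\lambda_i-(1+e_2)\delta_i\lambda_i+e_3\pi_i\big],\qquad e_1,e_2,e_3=O(N\sigma).$$
Up to another constant, this equals $W_0(1+e_1)(\pi_i-\pi_i^\star)(\lambda_i-\lambda_i^\star)$, with $\pi_i^\star=\delta_i(1+O(N\sigma))$ and $\lambda_i^\star=O(N\sigma)$. The saddle gap of $F_0$ is thus at least
$$\frac{W_0}4\sum_i\delta_i\big(|\pi_i-\pi_i^\star|+|\lambda_i-\lambda_i^\star|\big).\tag{18}$$
This identifies $Z_0$. Resetting the gates and monitors to their starred values, with $v$ fixed, moves $z$ by at most $2\sum_i(|\pi_i-\pi_i^\star|+|\lambda_i-\lambda_i^\star|)$. Hence the modulus of $F_0$ is at most $8\operatorname{diam}(Z)/(W_0\min_i\delta_i)$. Also $\|F_1\|=O(\sum|c|/\min_i\delta_i^2)$. These bounds are independent of $\varepsilon$ and of the perturbation, and they give $G$.

Set $\pi_i^\star=1$ for variables without a gate. In a term branch all gates come first, so the leaves reached by staying out contribute a constant on $Z_0$. The other leaves share the factor $\prod\pi_i^\star$. Up to a constant, the branch therefore pays $\frac{2\varepsilon}K(c\prod v_i+e(v))$, where $e$ is multilinear and $|e|=O(N\sigma)|c|$.

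The two sequences of variable $i$ have weights $\pi_i^\star v_i$ and $\pi_i^\star(1-v_i)$. So the squared Euclidean distance on $Z_0$ is
$$\frac2K\sum_i\tilde m_i(\Delta v_i)^2,\qquad \tilde m_i=K\pi_i^{\star2}=m_i(1+O(N\sigma)).\tag{19}$$
The factors $2/K$ cancel, and Equation (3) becomes Equation (4) for an $O(Q^{-21})$-perturbation of the network. ∎

### Proof of Theorem 6.2 (robust hardness)

Take $\varepsilon=G^{-c}$ for a sufficiently large constant $c$, and let $I$ be the information set of the output. The game then has polynomial size and satisfies claim 1. Fix a $\sigma$-perturbation and an admissible method. Claim 2 is Lemma 4.1(d). Call the limit $z^\star$.

*The solver follows the network.* Let $d_i(z)$ be the coordinate of action $1$ minus that of action $0$ for variable $i$. We have $d_i(z_0)=0$ and $d_i(F_0(z))=0$ for all $z$. Lemma 4.1(c) gives $|d_i(w_{t_1})|\lesssim\varepsilon^{1/2}$. Together with Proposition 4.2, this places $w_{t_1}$ within $\lesssim\varepsilon^{1/4}$ of the point of $Z_0$ with all $v_i=\frac12$.

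Let $\zeta$ be the flow from that point, and choose a quiet time $t_2$ with $s_{t_2}\in[4.5,5]$. Then $\Phi_{t_2}(\zeta(s_{t_2}))\lesssim\varepsilon^{1/4}$. By Lemma 6.1 and Proposition 5.2, at $\zeta(s_{t_2})$ the output is within $1/200$ of $P_0$ and all timers equal $1$. It remains to bound the movement of the output after $t_2$.

*Challenges are costly at the limit.* Extend the network forces from $Z_0$ to $Z$ by
$$f_i(z)=-\tfrac K2\pi_i^\star\,d_i(F_1(z)).$$
These functions have Lipschitz constants $\lesssim1$. The residual of $z^\star$ for $F_0$ is $\lesssim\varepsilon$. By Equation (18), all gates have positive probability at $z^\star$, and $z^\star$ is within $\lesssim\varepsilon$ of the point of $Z_0$ with the same $v$.

At an equilibrium with positive gates, $f_i>0$ forces $v_i=1$. Each timer has positive force, so $\chi=1$. Each brake then has positive force, so $b=1$. Consequently every level-one auditor has $f_j(z^\star)\le-Q^{15}/2$.

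For $z\in Z$, divide the weight of action $1$ of each level-one auditor by $\pi_j^\star$. Let $\mathcal Y(z)$ be the sum of these ratios over all copies. Obtain $z'\in Z$ by moving all these weights to action $0$. Since $\langle F(z^\star),z'-z^\star\rangle\ge0$,
$$\langle F(z^\star),z-z^\star\rangle\ge\langle F(z^\star),z-z'\rangle\ge\frac{\varepsilon Q^{15}}K\,\mathcal Y(z).\tag{20}$$

*The output freezes.* The timers agree at $\zeta(s_{t_2})$ and $z^\star$. Equation (19) therefore gives $\Phi_{t_2}(z^\star)=O(nQ^{12})\le Q^{13}$. Summing Lemma 4.1(a) and using Equation (20), we get
$$\frac{\varepsilon h}K\sum_{t\ge t_2}\mathcal Y(z_t)\le\frac1{2Q^2}.$$
The information set $I$ is reached only after a level-one auditor plays $1$. This is a property of the tree, so no perturbation changes it. Hence, on all of $Z$,
$$|d_o(F(z))|\le\frac{4\varepsilon q}K\,\mathcal Y(z).$$
Lemma 4.1(c) now gives $|d_o(z^\star)-d_o(w_{t_2})|\le R_{t_2}+2q/Q^2$. Since $d_o=2o-1$, the output of $z^\star$ is within $1/100$ of $P_0$. ∎

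### Proof of Corollary 6.3 (smoothed hardness)

Replace each leaf of the game of Theorem 6.2 by a complete tree of fair coins with $2^k\in[4N/\sigma^2,8N/\sigma^2)$ leaves of the same payoff. After noise is added, the sequence-form matrix equals that of the original tree with each payoff shifted by an average of $2^k$ Gaussians. All shifts are at most $\sigma$, except with probability at most $2Ne^{-2N}$. Outside that event, Theorem 6.2 applies, and an estimate within $0.4$ decides $\Psi$.

The noise can be sampled to the polynomially many bits that the algorithm reads. Majority voting over independent repetitions places the PSPACE-complete problem of evaluating quantified Boolean formulas in BPP. ∎

## D PROOFS FOR SECTION 7

### Proof of Theorem 7.1 (robust exponential modulus)

*The game.* Chance draws one of the pairs $(k-1,k)$ and $(k,k)$, for $1\le k\le n$. Player 1 sees the first entry and chooses whether to enter. Type $0$ always enters, and staying out pays $0$. After entry, player 2 sees the second entry and chooses $\pm1$. The payoff is $\pm\frac12$ on $(k-1,k)$ and $\mp1$ on $(k,k)$.

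Let $x_k$ be the entry probability of type $k$, with $x_0=1$, and let $y_k\in[-1,1]$ be player 2's mean action. Up to a constant, the perturbed payoff is
$$U(x,y)=\frac1{2n}\sum_{k=1}^n\big[y_k(a_kx_{k-1}-b_kx_k)+c_kx_k\big],$$
where $|a_k-\frac12|\le0.01$, $|b_k-1|\le0.01$, and $|c_k|\le0.04$. The matrix has $O(n)$ nonzero entries of size $O(1/n)$, so $L\le L_0$ for large $n$.

Put $a_{n+1}=0$ and define
$$x_k^\star=\prod_{i\le k}\frac{a_i}{b_i},\qquad y_k^\star=\frac{c_k+a_{k+1}y_{k+1}^\star}{b_k}.\tag{21}$$
Backward induction gives $|y_k^\star|\le0.1$. Both players are indifferent everywhere, so this is an equilibrium.

*Nearly stationary points.* For $1\le j\le n$ define $z^j=(x^j,y^j)$ as follows. For $k\ge j$, set $x_k=0$ and $y_k=1$. For $k<j$, set $x_k=x_k^\star$ and compute $y_k\in[-1,1]$ by the recursion in Equation (21).

Player 1 is indifferent at $k<j$ and prefers to stay out at $k\ge j$. Player 2 is indifferent except at $j$, where the coefficient of $y_j$ is $r_j=a_jx_{j-1}^\star/(2n)$. Hence
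$$\operatorname{res}(z^j)\le\sqrt2\,r_j,\qquad \mathrm{NashConv}(z^j)=2r_j.$$
Here $r_1\ge0.24/n$, $r_{j+1}/r_j\in[0.48,0.52]$, and $r_n\le0.52^n/(2n)$. Since $U(\cdot,y^\star)$ is constant and equal to the value, every $z\in Z$ satisfies
$$\mathrm{NashConv}(z)\ge U(x^j,y)-U(x^j,y^\star)\ge r_j(y_j-0.1).\tag{22}$$

*The modulus.* By Equation (22), every equilibrium has $y_n\le0.1$. So $\operatorname{dist}(z^n,Z^\star)\ge0.9/\sqrt2$, and $\gamma\ge0.45/r_n\ge1.9^n$.

*The gap.* Start at $z_0=z^j$. Lemma 4.1(b) gives $\Phi_1(z^j)=O(r_j^2)$. By Lemma 4.1(a), $\Phi_t(z^j)$ grows by at most $4hr_j$ per step, and $hR_t^2/C\le\Phi_t(z^j)+4hr_j$. Thus $\|z_t-z^j\|^2\le C'tr_j$, where $C'$ depends only on the method.

Choose the least $j$ with $C'tr_j\le0.08$. It exists for $t\le c\,1.9^n$ when $c$ is small. Then $y_j\ge0.6$ at time $t$, and Equation (22) gives $\mathrm{NashConv}(z_t)\ge r_j/2$. If $j>1$, minimality gives $r_j\ge0.48\cdot0.08/(C't)$. If $j=1$, then $r_1\ge0.24/n\ge0.24/t$. ∎
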